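# A Short Proof of the Mixing Time Bound for Bayesian Rank Aggregation under Mallows' Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Hughes, Hwang, and Xia (2015) on the mixing time of the adjacent-transposition sampler for the posterior of Mallows' model. Their bound is polynomial in the input size, the largest prior ratio $d_{max}$, and $\varphi^{-k_{max}}$, where $\varphi$ is the dispersion and $k_{max}$ is the max cut of the weighted majority graph. We replace their encoding of canonical paths by two observations. The cost of a ranking on a sorting path is at most the sum of the costs of the endpoints, and a random ranking costs as much on average as a random cut weighs. The proof also lowers $d_{max}^3$ to $d_{max}^2$ and replaces $k_{max}$ by a quantity between $k_{max}/2$ and $k_{max}$.

## 1 INTRODUCTION

Rank aggregation is often treated as statistical inference: the agents report noisy versions of an unknown true ranking, and a decision is judged by its expected loss under the posterior distribution. With $m$ alternatives, this expectation is a sum of $m!$ terms, so it is natural to estimate it by Markov chain sampling.

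For *Mallows' model* (Mallows, 1957) with $n$ agents, Hughes et al. (2015) proposed a Metropolis chain that swaps adjacent alternatives. Their main result (their Theorem 3) is that, for every profile, prior, and starting state, its mixing time is

$$O\big(m^4 d_{max}^3\,\varphi^{-k_{max}}\,(nm^3\log m\,\ln\varphi^{-1}+\ln\epsilon^{-1})\big). \tag{1}$$

Most of their proof is spent bounding the total weight of the canonical paths through a transition. It characterizes these paths, splits the alternatives into four blocks, and tabulates which endpoint determines the comparisons between each two blocks. It then encodes pairs of endpoints injectively as single rankings and charges the error of the encoding to a cut. This raises the following question.

*Can the bound be proved without finding out which paths use a given transition?*

**Our contributions.** We show that it can (Theorem 1). Define the *cost* of a ranking to be the total weight of the pairwise majorities that it overturns. Along a sorting path, the cost never exceeds the sum of the costs of the endpoints. This gives one bound on the weight of every path through a transition, so the paths only need to be counted, and symmetry counts them. What remains is to bound the normalizing constant of the posterior, which the AM–GM inequality does in terms of the average cost $s$. The max cut enters only through the inequality $s\le k_{max}$.

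The argument needs no encoding, block decomposition, or case analysis, and it quotes no result on Markov chains. It also gives the correct exponent on the slowly mixing profiles of Hughes et al. (Proposition 1).

**Related Work and Discussions.** The closest work is that of Hughes et al. (2015), whose proof of (1) is the only earlier one we know. We keep their paths and use none of their lemmas.

Our general tools are classical. Applying Cauchy–Schwarz along paths is the method of Diaconis and Stroock (1991) and Sinclair (1992). Comparing the energy on a path with the sum of the energies of its endpoints goes back to Holley and Stroock (1988); see also Ingrassia (1994). Counting paths by symmetry is standard for walks on groups (Diaconis and Saloff-Coste, 1993), and Isaksson et al. (2012, Section 6) did it for these same paths under the uniform distribution. That a random cut contains half of the total weight on average is folklore. Our contribution is to observe that, when the energy is taken to be the cost above, these tools already give (1).

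Sharper estimates are known for closely related chains under a uniform prior and restrictions on the pairwise biases. Wilson (2004) treats the unbiased case. Gheissari et al. (2025) treat biases that all favor one ranking by a fixed margin. Greaves and Zhu (2026) prove Fill's conjecture on the spectral gap for monotone biases. Their bound is stated for arbitrary biases, but it becomes vacuous for a heavy majority 3-cycle when $m\ge4$. These results therefore do not cover all profiles, as (1) does.

## 2 PRELIMINARIES

Let $\mathcal C$ be a set of $m\ge2$ alternatives and let $\mathcal L(\mathcal C)$ be the set of its rankings. A *profile* $R$ is a list of $n\ge1$ rankings, of which $R[a\succ b]$ place $a$ above $b$. The *weighted majority graph* has weights $w_R(a,b)=R[a\succ b]-R[b\succ a]$. Its max cut and half of its total weight are

$$k_{max}=\max_{A\subseteq\mathcal C}\sum_{a\in A,\,b\notin A}|w_R(a,b)|,\qquad s=\frac12\sum_{\{a,b\}}|w_R(a,b)|.$$

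The *Kendall-tau distance* $\mathrm{KT}(U,V)$ counts the pairs that $U$ and $V$ order differently.

**Definition 1** (Mallows' model with fixed dispersion)**.** *Fix $0<\varphi<1$. Given the true ranking $V$, the votes are independent, and each equals $U$ with probability proportional to $\varphi^{\mathrm{KT}(U,V)}$. The constant of proportionality is the same for all $V$.*

Let $d_{max}<\infty$ be the largest ratio of two prior probabilities. We rescale the prior to a function $p$ with $1\le p(V)\le d_{max}$. The *cost* of a ranking $V$ is

$$c(V)=\sum_{a\succ_V b}\max\{w_R(b,a),0\},\qquad\text{so that}\quad 0\le c(V)\le 2s.$$

We have $R[b\succ a]=\max\{w_R(b,a),0\}+\min\{R[a\succ b],R[b\succ a]\}$. Summing over the pairs with $a\succ_Vb$ shows that $\sum_{U\in R}\mathrm{KT}(U,V)-c(V)$ does not depend on $V$. Hence the posterior is

$$\pi(V)=\frac{p(V)\varphi^{c(V)}}{Z},\qquad Z=\sum_{U\in\mathcal L(\mathcal C)}p(U)\varphi^{c(U)}. \tag{2}$$

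For a chain with transition matrix $P$ and stationary distribution $\pi$, let $\Delta_V(t)=\max_S|P^t(V,S)-\pi(S)|$, where $S$ ranges over sets of states. For $0<\epsilon<1$, the *mixing time* $\tau(\epsilon)$ is the first time from which $\Delta_V(t)\le\epsilon$ holds for all $V$. The next lemma is the textbook passage from a Poincaré inequality to mixing. We prove it to keep the paper self-contained.

**Lemma 1.** *Let $P$ be a finite chain that is reversible with respect to $\pi>0$ and has $P(V,V)\ge\frac12$ for all $V$. Suppose that every real function $f$ satisfies*

$$\sum_{V,W}\pi(V)\pi(W)\big(f(V)-f(W)\big)^2\le T\sum_{V,W}\pi(V)P(V,W)\big(f(V)-f(W)\big)^2. \tag{3}$$

*Then $\Delta_V(t)\le e^{-t/T}/\sqrt{\pi(V)}$.*

**Proof:** The operator $P$ is self-adjoint on $L^2(\pi)$, and its eigenvalues are nonnegative because $2P-I$ is stochastic. For $f$ of mean zero, (3) says that $\|f\|^2\le T\langle f,(I-P)f\rangle$. So the eigenvalues of $P$ on such functions lie in $[0,1-1/T]$. Taking $f=\mathbf 1_S-\pi(S)$, which has norm at most $1$, gives $\sqrt{\pi(V)}\,|P^t(V,S)-\pi(S)|\le\|P^tf\|\le e^{-t/T}$. □

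## 3 MARKOV CHAIN FOR MALLOWS' MODEL

Write $V^i$ for the ranking obtained from $V$ by swapping positions $i$ and $i+1$. In this notation, the sampler of Hughes et al. (2015, Algorithm 2) repeats the following step.

**Algorithm 1** One step of the chain $\mathfrak M_M$ from a ranking $V$.

1. Choose $i\in\{1,\dots,m-1\}$ uniformly at random.
2. Move to $V^i$ with probability $\frac12\min\{\pi(V^i)/\pi(V),1\}$, and otherwise stay at $V$.

Thus $P(V,V)\ge\frac12$, and the chain is reversible because

$$\pi(V)P(V,V^i)=\frac{\min\{\pi(V),\pi(V^i)\}}{2(m-1)}. \tag{4}$$

**Theorem 1.** *For every profile, prior, and dispersion, we have $s\le k_{max}$, and the mixing time of $\mathfrak M_M$ satisfies*

$$\tau(\epsilon)\le\Big\lceil m^4d_{max}^2\,\varphi^{-s}\Big(\tfrac12\ln(m!\,d_{max})+s\ln\varphi^{-1}+\ln\epsilon^{-1}\Big)\Big\rceil. \tag{5}$$

*In particular, the bound (1) holds.*

**Proof:** A uniformly random cut separates each pair with probability $\frac12$. Its mean weight is therefore $s$, and so $s\le k_{max}$. Likewise, a uniformly random ranking overturns each majority with probability $\frac12$, so its mean cost is $s$. By the AM–GM inequality,

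$$Z\ge\sum_U\varphi^{c(U)}\ge m!\,\varphi^{s}. \tag{6}$$

For rankings $V$ and $W$, let $\gamma_{VW}$ be the path that sorts $V$ into $W$ as follows. In round $j=1,\dots,m-1$, the $j$-th alternative of $W$ rises to position $j$ by adjacent swaps. It passes only alternatives that $W$ ranks below it, so every swap puts a pair into the order of $W$. In particular, no pair is swapped twice, and the path has at most $\binom m2$ steps.

**Claim 1.** *Every ranking $E$ on $\gamma_{VW}$ satisfies $\pi(V)\pi(W)\le d_{max}^2\,\pi(E)/Z$.*

**Proof:** If $a\succ_Eb$, then $a\succ_Vb$ or $a\succ_Wb$. So every term of $c(E)$ occurs in $c(V)$ or in $c(W)$. All terms are nonnegative, hence $c(E)\le c(V)+c(W)$. By (2),

$$\pi(V)\pi(W)\le\frac{d_{max}^2\,\varphi^{c(V)+c(W)}}{Z^2}\le\frac{d_{max}^2\,\varphi^{c(E)}}{Z^2}\le\frac{d_{max}^2\,\pi(E)}{Z}.\qquad\square$$

**Claim 2.** *Every step $E\to E^i$ lies on at most $(m-1)\,m!$ of the paths.*

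**Proof:** Fix $i$. Renaming the alternatives permutes the paths, so the number in question is the same for all $m!$ rankings $E$. The sum of these numbers is at most $(m-1)(m!)^2$, because each of the $(m!)^2$ paths swaps positions $i$ and $i+1$ at most once per round. □

Now let $f$ be any real function on rankings. We apply Cauchy–Schwarz along each path, then the two claims (Claim 1 to both $E$ and $E^i$), and then (4):

$$\begin{aligned}
\sum_{V,W}\pi(V)\pi(W)\big(f(V)-f(W)\big)^2
&\le\binom m2\sum_{E,i}\big(f(E)-f(E^i)\big)^2\sum_{V,W:\ (E\to E^i)\in\gamma_{VW}}\pi(V)\pi(W)\\
&\le\binom m2\frac{(m-1)\,m!\,d_{max}^2}{Z}\sum_{E,i}\min\{\pi(E),\pi(E^i)\}\big(f(E)-f(E^i)\big)^2\\
&=m(m-1)^3d_{max}^2\,\frac{m!}{Z}\sum_{E,i}\pi(E)P(E,E^i)\big(f(E)-f(E^i)\big)^2.
\end{aligned}$$

By (6), inequality (3) holds with $T=m^4d_{max}^2\varphi^{-s}$. By (2), every $V$ has $\pi(V)\ge\varphi^{2s}/(m!\,d_{max})$. Lemma 1 now gives (5).

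Finally, (1) follows from (5) because $\varphi^{-s}\le\varphi^{-k_{max}}$, $s\le nm^2$, and $\ln(m!\,d_{max})\le d_{max}\,m\ln m$. □

**Remarks:** The explicit bound (5) holds for all parameter values. In (1), the dispersion is fixed, as it is in the model of Hughes et al., and $m\ln m$ is absorbed into $nm^3\log m\ln\varphi^{-1}$. The implied constant is absolute whenever $nm^2\ln\varphi^{-1}$ is at least a positive absolute constant. The original proof needs the same convention when it bounds $\ln\pi(V)^{-1}$, since some $V$ has $\pi(V)\le1/m!$.

No cut weighs more than $2s$, so $k_{max}/2\le s\le k_{max}$. When the pairs of nonzero weight form a bipartite graph, $s=k_{max}/2$, and the exponential factor in (5) is the square root of the one in (1).

Hughes et al. (2015, Proposition 1) also proved a lower bound of order $m\varphi^{-k_{max}/2}\ln(2\epsilon)^{-1}$ for profiles whose majority graph is a single directed triangle. Our argument shows that this exponent is exact for those profiles.

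**Proposition 1.** *Suppose that the prior is uniform and that the only edges of positive weight are $a_1\to a_2\to a_3\to a_1$, each of weight $l$. Then (5) holds with the factor $\varphi^{-s}$ replaced by $2\varphi^{-k_{max}/2}$.*

**Proof:** Here $k_{max}=2l$. Half of all rankings overturn exactly one edge of the triangle, so $Z\ge m!\,\varphi^l/2$. Use this in place of (6). □

## 4 SUMMARY AND FUTURE WORK

We have derived the mixing time bound of Hughes et al., in a stronger form, from the inequality $c(E)\le c(V)+c(W)$, a count by symmetry, and averaging. Two questions remain. The triangle profiles show that the exponent $s$ cannot in general be lowered below $2s/3$. Can $2s/3$ be attained for all profiles with a prefactor polynomial in $m$? And can the factor $m^4$ in the Poincaré constant be lowered to $m^3$, its true order in the unbiased case?
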